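# Controllability of strongly competitive Lotka–Volterra systems on an interval by a single constrained boundary control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the diffusive Lotka–Volterra system for two strongly competing species on an interval. The only control is the density of one species at one endpoint. It takes values in $[0,M]$, where $M$ is at least the carrying capacity. All other boundary conditions are of no-flux type.

We prove that all admissible initial states containing the uncontrolled species can be steered asymptotically to the constant coexistence equilibrium if and only if there is no barrier, that is, no steady state with both species present and with control $0$ or $M$. In that case every coexistence steady state can be reached in the same way. The diffusion rates, the growth rates and the length are arbitrary. For almost every length, the constant equilibrium is reached exactly in finite time.

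We then take equal diffusion and growth rates, with the controlled species no stronger than its competitor. If its competition coefficient is at most $2$ and $M$ exceeds an explicit bound, we determine the data that can be steered to coexistence in a habitat of any length. The value $2$ is optimal.

## 1 Problem formulation

The manager of a habitat can often act on only one of the species living there, and only at one point of access. We ask whether this is enough to bring two strong competitors to coexistence, starting from an arbitrary state.

Let $y_1,y_2$ be the two densities on $(0,L)$. They solve

$$
\begin{cases}
\partial_t y_1-\partial_{xx}y_1=y_1(1-y_1-ay_2), & x\in(0,L),\ t>0,\\
\partial_t y_2-d\,\partial_{xx}y_2=r\,y_2(1-by_1-y_2), & x\in(0,L),\ t>0,\\
y(\cdot,0)=y^0.
\end{cases}\tag{1}
$$

Throughout the paper $d,r>0$, and the competition is strong: $a>1$ and $b>1$. No order between $a$ and $b$ is assumed unless stated. The boundary conditions are

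$$
\partial_xy_1(0,t)=\partial_xy_2(0,t)=\partial_xy_1(L,t)=0,\qquad y_2(L,t)=u(t).\tag{2}
$$

We fix $M\ge1$. A *control* is a measurable function $u:\mathbb R^+\to[0,M]$. A measurable initial datum is *admissible* if

$$0\le y_1^0\le1,\qquad 0\le y_2^0\le M,\qquad y_1^0\not\equiv0 .$$

The last condition is unavoidable, since the control cannot create the first species. For every control, the solution satisfies the state constraints $0\le y_1\le1$ and $0\le y_2\le M$. We say that $y^0$ *can be steered to* $\bar y$ if, for some control, $y(\cdot,t)\to\bar y$ uniformly as $t\to\infty$.

A *coexistence state* is a steady state of (1)–(2), with a constant control in $[0,M]$, whose components are nonnegative and not identically zero. There are two kinds:

- an *interior state* has $0<y_2(L)<M$;
- a *barrier* has $y_2(L)=0$ or $y_2(L)=M$, and is called a $0$-barrier or an $M$-barrier accordingly.

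The main target is the constant interior state

$$w^*=(w_1^*,w_2^*)=\Big(\frac{a-1}{ab-1},\frac{b-1}{ab-1}\Big).$$

It is a saddle of the kinetic system, and its number of unstable modes grows linearly with $L$.

Affili and Zuazua (2025) studied (1) with $d=r=M=1$ and four controls, namely both densities at both endpoints. They showed that barriers can make $w^*$ unreachable, and left open how to reach it. The difficulty they identified is to find a path of steady states in a four-dimensional phase space without a variational structure. We show that, with the single control in (2), the corresponding barriers are the only obstruction.

**Remark 1** (Other boundary controls). If $M=1$, the traces at $x=0,L$ of our trajectories take values in $[0,1]$. Our positive results for $M=1$ therefore also hold with four Dirichlet controls. Our negative results are specific to (2).

## 2 Main results

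### 2.1 Asymptotic controllability and barriers

**Theorem 1.** *Let $a,b>1$, $d,r,L>0$ and $M\ge1$. The following are equivalent:*

1. *there is no barrier;*
2. *every admissible datum can be steered to $w^*$;*
3. *every admissible datum can be steered to every interior state.*

*When they hold, the control can be chosen piecewise smooth and eventually constant, with exponential convergence.*

**Remark 2.** The path of steady states comes from an order structure in the space variable. Read as an evolution in $x$, the stationary system preserves the componentwise order of positive solutions. Hence an interior state is determined by the single number $y_1(0)$. The interior states form a graph, which cannot contain a closed loop and can be interrupted only by a barrier.

**Remark 3.** To move along this graph, one scalar control must act on all unstable modes of every state on it. The order structure shows that no unstable mode with a real eigenvalue escapes the linearized control. We do not know whether modes with nonreal eigenvalues can escape it. We prove that, if they do, the quadratic terms of (1) control them, for all values of the parameters.

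**Remark 4.** There is no barrier when $L$ is small. Indeed, a $0$-barrier requires $L>\frac\pi2\sqrt{d/r}$. For small $L$, an $M$-barrier would have $y_2>1/a$ everywhere, so that $y_1''>0$, contradicting (2).

### 2.2 Controllability in finite time

Let $\mu_-<\mu_+$ be the eigenvalues of the Jacobian of the reaction at $w^*$.

**Theorem 2.** *For all $a,b>1$ and $d,r>0$ there is a set $\mathcal L\subset(0,\infty)$ of measure zero with the following property. If $L\notin\mathcal L$, $M\geq1$ and $y^0$ can be steered to $w^*$, then some control gives $y(\cdot,T)=w^*$ at a finite time $T$. For $d=1$ one can take the discrete set*

$$\mathcal L=\Big\{\pi\sqrt{\tfrac{k^2-l^2}{\mu_+-\mu_-}}\ :\ k>l\ge0\text{ integers}\Big\}.$$

### 2.3 Habitats of arbitrary length

For the normalized system we obtain explicit conditions. The first statement applies even when $M$-barriers are present.

**Theorem 3.** *Let $d=r=1$ and $b\ge a>1$.*

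1. *Suppose that $a\le2$ and $M>(2+\sqrt{b/a})^2$. For every $L>0$, an admissible datum can be steered to $w^*$ if and only if the constant control $u\equiv M$ drives $y_1$ uniformly to $0$. This includes all admissible data with $y_1^0\le w_1^*$ and $y_2^0\ge w_2^*$. If $b=a$, there is no barrier and it includes all admissible data.*
2. *If $a=b=2$, there is no barrier for any $L>0$ and any $M\ge1$.*
3. *If $a>2$ and $L$ is large enough, there are admissible data for which $y_1\to0$ under every control, whatever the value of $M$. In particular, the equivalence in statement 1 fails.*

**Remark 5.** Take $a=b=2$ and $d=r=M=1$. Then one control with values in $[0,1]$ steers every admissible datum to $(\frac13,\frac13)$, however long the habitat is. It does so in finite time whenever $4L^2/(3\pi^2)$ is not a difference of two squares of integers.

## 3 State of the art

Coron and Trélat (2004) controlled semilinear heat equations along paths of steady states. Pighin and Zuazua (2018) developed the staircase method, which respects positivity constraints. For scalar bistable equations, barriers and admissible paths were studied by Pouchol, Trélat and Zuazua (2019) and by Ruiz-Balet and Zuazua (2020). Theorem 1 follows their overall strategy.

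For Lotka–Volterra systems with constraints, Sonego and Zuazua (2024) treated weak competition and Affili and Zuazua (2025) strong competition. Barreira, Sonego and Zuazua (2025) added an interior multiplicative control. In these three works the boundary values of both species are controlled. The necessity of the barrier condition in Theorem 1 is the counterpart of Theorem 2 of Affili and Zuazua.

With fewer boundary controls than equations, even the linear theory is delicate. Controllability can fail through resonances (Fernández-Cara, González-Burgos and de Teresa 2010). With unequal diffusion rates it depends on Diophantine conditions (Ammar Khodja et al. 2014). Local nonlinear results exist, for example in González-Burgos and Sousa-Neto (2020), and local stabilization is classical under the Fattorini–Hautus test (Badra and Takahashi 2014). We are not aware of an earlier global criterion for a competition system with one boundary control.

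Several of our tools have precedents. Comparison arguments for the stationary competition system in one space variable appear in Kan-on's bifurcation studies (see Kan-on 2015), and we claim no novelty for the elementary Lemma 4. Recovering lost directions by a power series expansion goes back to Coron and Crépeau (2004). The use of their rotation in time follows Cerpa (2007) and is related to Brammer's (1972) criterion. Frequency analysis of quadratic terms in parabolic control appears in Beauchard and Marbach (2020). The proof of Theorem 2 combines the moment method with the iteration of Lebeau and Robbiano (1995).

## 4 Proofs

### 4.1 Preliminaries

**Monotonicity structure.** Write $y\preceq z$ if $y_1\le z_1$ and $y_2\ge z_2$. A nonnegative pair is a *subsolution* for the control $u$ if it satisfies the first equation of (1) with $\le$, the second with $\ge$, the three no-flux conditions, and $y_2(L,t)\ge u(t)$. *Supersolutions* satisfy the reverse inequalities.

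We use two classical facts (Smith 1995). A subsolution and a supersolution that are initially ordered by $\preceq$ remain ordered. For a constant control, the solution issued from a stationary sub- or supersolution is monotone in time and converges uniformly to a steady state. In particular, $(0,M)\preceq y\preceq(1,0)$, and raising the control lowers the solution.

**A rescaled system.** For $\theta\ge0$, let $(S_\theta)$ be the system

$$\partial_ty_i-d_i\partial_{xx}y_i=y_i\Big(r_i-\sum_jc_{ij}y_j\Big),\qquad (c_{ij})=\begin{pmatrix}\theta&a\\ rb\theta&r\end{pmatrix},$$

with $(d_1,d_2)=(1,d)$, $(r_1,r_2)=(1,r)$ and boundary conditions (2). Thus $(S_1)$ is (1). For $\theta>0$, $y$ solves (1) if and only if $(y_1/\theta,y_2)$ solves $(S_\theta)$.

**Comparison in the space variable.**

**Lemma 4.** *Let $m_i>0$ and $k_{ij}\ge0$ be continuous on $[x_0,x_1]$. Suppose that $(m_i\xi_i')'=\sum_jk_{ij}\xi_j$, with $\xi_i(x_0)\ge0$ and $\xi_i'(x_0)\ge0$ for $i=1,2$. Then $\xi_i$ and $m_i\xi_i'$ are nonnegative and nondecreasing. If $k_{ij}(x_0)\xi_j(x_0)>0$ for some $j$, then $\xi_i'>0$ on $(x_0,x_1]$.*

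*Proof.* The first order system for $(\xi_i,m_i\xi_i')$ has a nonnegative matrix, so all Picard iterates are nonnegative. The other claims follow by integration. ∎

If $y,\tilde y$ are positive solutions of the stationary equations of $(S_\theta)$, then $\xi_i=\tilde y_i/y_i-1$ satisfies

$$d_i(y_i^2\xi_i')'=y_i\tilde y_i\sum_jc_{ij}y_j\xi_j,\tag{3}$$

so Lemma 4 applies. If $\eta$ solves the stationary equations linearized at $y$, then $\xi_i=\eta_i/y_i$ satisfies (3) with $\tilde y=y$.

**Lemma 5.** *Let $y$ solve the stationary equations of (1) and the three no-flux conditions, with nonnegative and nontrivial components. Then $0<y_1\le1$ on $[0,L]$, $y_2>0$ on $[0,L)$, and $y_1(0),y_2(0)<1$. If $y_2$ takes the value $1$, first at $x_1$, then $y_2$ is strictly increasing on $[x_1,L]$ and $y_1'<0$ on $[x_1,L)$.*

*Proof.* Positivity follows from uniqueness for the Cauchy problem. At a maximum of $y_1$ we have $y_1+ay_2\le1$, which gives $y_1\le1$ and $y_1(0)<1$.

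Suppose that $y_2\ge1$ and $y_2'\ge0$ at some $x_1<L$. Then $y_2''>0$ and $y_1''>0$ on $[x_1,L]$. Since $y_1'(L)=0$, we get $y_1'<0$ on $[x_1,L)$. In particular $x_1\neq0$. ∎

**Quadratic maps.** A *regular zero* of a map is a zero at which the differential is onto.

**Lemma 6** (Agrachev and Sachkov 2004, Lemma 20.8). *Let $Q:\mathbb R^N\to\mathbb R^m$ be a quadratic map. Suppose that, for each nonzero linear form $\ell$ on $\mathbb R^m$, the quadratic form $\ell\circ Q$ is negative definite on some subspace of dimension $m$. Then $Q$ has a regular zero.*

### 4.2 The curve of interior states

**Proposition 7.** *An interior state is determined by $p=y_1(0)$. Denote it by $y^p$, and let $\mathcal P\subset(0,1)$ be the set of values of $p$ that occur.*

1. *$\mathcal P$ is open, contains $w_1^*$, and $p\mapsto y^p$ is continuous.*
2. *If $p\in(0,1)$ is a boundary point of $\mathcal P$, there is a barrier with $y_1(0)=p$.*
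3. *If $0\in\overline{\mathcal P}$, then $(y_1^p/p,y_2^p)$ converges in $C^1$, as $p\to0$ in $\mathcal P$, to a steady state $(\rho,\zeta)$ of $(S_0)$:*
$$\rho''+(1-a\zeta)\rho=0,\qquad d\zeta''+r\zeta(1-\zeta)=0.\tag{4}$$
*Moreover $\rho>0$, $\rho(0)=1$, $0\le\zeta<1$, and $\zeta'<0$ on $(0,L]$.*

*Proof.* Suppose that two interior states satisfy $\tilde y_1(0)=y_1(0)$ and $\tilde y_2(0)>y_2(0)$. By (3) and Lemma 4, $(\tilde y_1/y_1)'(L)>0$. This contradicts (2).

1. Let $Y(x;p,q)$ solve the stationary equations with $Y(0)=(p,q)$ and $Y'(0)=0$. At an interior state, Lemma 4 applied to $\xi_i=\partial_qY_i/Y_i$ gives
$$\partial_qY_1'(L)=Y_1(L)\,\xi_1'(L)>0 .$$
So $Y_1'(L)=0$ locally defines $q$ as a smooth function of $p$. The corresponding solutions are positive and satisfy $Y_2(L)<M$, hence are interior states.

2. Interior states are uniformly bounded by Lemma 5. Thus a subsequence of $y^{p_n}$, with $p_n\to p$, converges in $C^2$ to a steady state with $y_1(0)=p$. Its second component is nontrivial, since otherwise $y_1\equiv1$. As $p\notin\mathcal P$, it is a barrier.

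3. The function $y_1^p/p$ solves a linear equation with bounded coefficients and Cauchy data $(1,0)$. So subsequential limits exist, and they satisfy (4) with $\rho>0$. The conditions $\rho'(0)=\rho'(L)=0$ exclude $\zeta\equiv0$ and $\zeta\equiv1$. Hence $0<\zeta(0)<1$ and $\zeta'<0$ on $(0,L]$. Two limits with different values of $\zeta(0)$ are excluded as at the start of the proof, using Lemma 4 on $[0,L)$. ∎

### 4.3 Local steering near a steady state

**Proposition 8.** *Let $\bar\theta\ge0$, and let $\bar y$ be a steady state of $(S_{\bar\theta})$ that is positive on $[0,L]$, with $\bar y_2(L)<M$. There is $\delta>0$ with the following property. Let $\tilde y$ be a steady state of $(S_\theta)$, and suppose that*

$$|\theta-\bar\theta|<\delta,\qquad\|\tilde y-\bar y\|_\infty<\delta,\qquad\|y^0-\bar y\|_\infty<\delta .$$

*Then there is $v\in C_c^\infty(0,\infty)$ such that $u=\tilde y_2(L)+v$ takes values in $(0,M)$ and the solution of $(S_\theta)$ issued from $y^0$ converges to $\tilde y$ uniformly, at an exponential rate.*

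#### 4.3.1 Reduction to finitely many equations

Let $J(x)$ and $\tilde J(x)$ be the Jacobians of the respective reactions at $\bar y$ and $\tilde y$. Let $D=\operatorname{diag}(1,d)$ and $\mathbf e=(0,1)$. The difference $\eta=y-\tilde y$ solves

$$\partial_t\eta=D\partial_{xx}\eta+\tilde J\eta+B_\theta(\eta,\eta),\qquad \eta_2(L,t)=v(t),$$

where $B_\theta$ is the symmetric bilinear map with

$$B_\theta(\eta,\eta)=-\big(\theta\eta_1^2+a\eta_1\eta_2,\ r\eta_2^2+rb\theta\,\eta_1\eta_2\big).$$

We write $B=B_{\bar\theta}$. Let $V=\{z\in H^1(0,L)^2:z_2(L)=0\}$. After using $v=0$ for one unit of time, we may assume that $z^0=\eta(0)$ is $O(\delta)$ in $V$.

Let $A=D\partial_{xx}+J$ on $L^2(0,L)^2$, with the homogeneous form of (2). This is a bounded perturbation of a self-adjoint operator with compact resolvent. Let $P$ be its spectral projection for $\{\operatorname{Re}\lambda\ge0\}$, and let $E$ be the finite-dimensional range of $P$. Choose $\gamma>0$ so that the rest of the spectrum lies in $\{\operatorname{Re}\lambda<-2\gamma\}$. On $E$, the group $e^{-tA}$ grows at most polynomially as $t\to+\infty$.

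The function $z=\eta-v\mathbf e$ solves $z'=Az+G$, where

$$G=vJ\mathbf e-v'\mathbf e+(\tilde J-J)\eta+B_\theta(\eta,\eta).$$

Consider the Lyapunov–Perron equation

$$z(t)=e^{tA}(1-P)z^0+\int_0^te^{(t-s)A}(1-P)G\,ds-\int_t^\infty e^{(t-s)A}PG\,ds$$

in the space of continuous functions with norm $\sup_te^{\gamma t}\|z(t)\|_V$. Let $v$ range over a finite-dimensional subspace of $C_c^\infty(0,\infty)$, to be chosen later. Put $\varpi=(z^0,\tilde J-J,\theta-\bar\theta)$.

By the implicit function theorem, for small $(v,\varpi)$ this equation has a unique small solution, which depends smoothly on $(v,\varpi)$. Its initial value is $z^0$ exactly when

$$\Psi(v,\varpi):=Pz^0+\int_0^\infty e^{-sA}PG\,ds=0.\tag{5}$$

It therefore suffices to show that **$\Psi(\cdot,0)$ has regular zeros arbitrarily close to $0$**. Indeed, we then fix such a zero with $0<\bar y_2(L)+v<M$, and solve (5) near it for all small $\varpi$.

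Expand $\Psi(v,0)=\Psi_1v+\Psi_2(v,v)+O(|v|^3)$. Integration by parts gives

$$\Psi_1v=\int_0^\infty v(s)\,e^{-sA}\mathbf b\,ds,\qquad \mathbf b=PJ\mathbf e-AP\mathbf e .$$

Let $E_c$ and $\mathcal N$ be the range and the kernel of $\Psi_1$ on $C_c^\infty(0,\infty)$. The space $E_c$ is invariant under $A$. The space $\mathcal N$ has finite codimension and is invariant under the shifts $T_sv=v(\cdot-s)$, $s\ge0$.

For $v\in\mathcal N$, the first order term $\eta_v$ of $\eta$ is the solution of the linearized system with zero initial datum and boundary value $v$. It satisfies $\|\eta_v(t)\|_{H^1}\le C_ve^{-\gamma t}$, and

$$\Psi_2(v,\tilde v)=\int_0^\infty e^{-tA}PB(\eta_v,\eta_{\tilde v})\,dt\qquad(v,\tilde v\in\mathcal N).$$

Let $\langle\cdot,\cdot\rangle$ be the $L^2$ pairing, extended bilinearly to complex functions. Let $F$ be the annihilator of $E_c$ in the range of $P^*$. It is the dual of $E/E_c$, and it is invariant under $A^*=D\partial_{xx}+J^T$. For $\ell\in F$, set

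$$q_\ell(v,\tilde v)=\int_0^\infty\big\langle e^{-tA^*}\ell,B(\eta_v,\eta_{\tilde v})\big\rangle\,dt .$$

Then

$$q_\ell(T_sv,T_s\tilde v)=q_{e^{-sA^*}\ell}(v,\tilde v).\tag{6}$$

Call $\ell$ a *lost mode* if it is an eigenfunction of $A^*$ in the complexification of $F$. If $\lambda$ is its eigenvalue, then $\operatorname{Re}\lambda\ge0$ and

$$0=\langle\ell,\mathbf b\rangle=\langle J^T\ell-\lambda\ell,\mathbf e\rangle=-d\,\ell_2'(L).$$

By uniqueness for the Cauchy problem, a lost mode can be normalized so that

$$\ell_1(L)=1,\qquad \ell_1'(L)=\ell_2(L)=\ell_2'(L)=0.\tag{7}$$

#### 4.3.2 The lost modes

**Lemma 9.** *The eigenvalue of a lost mode is not real.*

*Proof.* If $\lambda\ge0$, then $\ell$ is real by (7). The functions $\xi_i=\ell_i/\bar y_i$ satisfy

$$d_i(\bar y_i^2\xi_i')'=\lambda\bar y_i^2\xi_i+\bar y_i\sum_jc_{ji}\bar y_j^2\xi_j .$$

At $x=L$ we have $\xi_1>0$ and $\xi_1'=\xi_2=\xi_2'=0$. Apply Lemma 4 in the variable $L-x$. Since $c_{12}=a>0$, it gives $\xi_2'(0)\ne0$. This contradicts the no-flux conditions at $0$. ∎

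**Lemma 10.** *If $\ell$ is a lost mode, then $q_\ell$ does not vanish identically on $\mathcal N$.*

*Proof.* Suppose that it does. We proceed in three steps.

*Step 1. Passing to frequencies.* Fix $v\in\mathcal N\setminus\{0\}$. Let $\hat v,\hat\eta$ be the Laplace transforms of $v,\eta_v$, and put $\sigma_\pm=\lambda/2\pm i\tau$ for real $\tau$. The function

$$g(\tau)=\big\langle\ell,B(\hat\eta(\sigma_+),\hat\eta(\sigma_-))\big\rangle$$

is continuous and even. By Plancherel's theorem it is integrable, and

$$0=q_\ell(v,T_sv)=\frac{e^{-s\lambda/2}}{2\pi}\int_{\mathbb R}g(\tau)e^{is\tau}\,d\tau\qquad(s\ge0).$$

Since $g$ is even, it follows that $g\equiv0$.

The spectrum of $A$ lies in a horizontal strip. So, for large $\tau$, we have $\hat\eta(\sigma_\pm)=\hat v(\sigma_\pm)H^\pm$, where $H^\pm$ is the unique solution of $DH''+JH=\sigma_\pm H$ with the three no-flux conditions and $H_2(L)=1$. The zeros of $\hat v$ are isolated. Hence

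$$\langle\ell,B(H^+,H^-)\rangle=0\quad\text{for all large }\tau.\tag{8}$$

*Step 2. The boundary layer.* Put $\tau=\varepsilon^{-2}$, $x=L-\varepsilon s$ and $\mu=\varepsilon^2\lambda$. Write $H^\pm=(\varepsilon^2h_1^\pm,h_2^\pm)$ and $\ell=(\chi_1,\varepsilon^2\chi_2)$. With dots for derivatives in $s$, and $J$ evaluated at $L-\varepsilon s$, the pairs $h=h^\pm$ solve

$$
\begin{cases}
\ddot h_1+J_{12}h_2+\varepsilon^2J_{11}h_1=(\frac\mu2\pm i)h_1,\\
d\ddot h_2+\varepsilon^2J_{22}h_2+\varepsilon^4J_{21}h_1=(\frac\mu2\pm i)h_2,\\
\dot h_1(0)=0,\quad h_2(0)=1,\quad \dot h(L/\varepsilon)=0,
\end{cases}\tag{9}
$$

and $\chi$ solves

$$
\begin{cases}
\ddot\chi_1+\varepsilon^2J_{11}\chi_1+\varepsilon^4J_{21}\chi_2=\mu\chi_1,\\
d\ddot\chi_2+J_{12}\chi_1+\varepsilon^2J_{22}\chi_2=\mu\chi_2,\\
\chi(0)=(1,0),\quad\dot\chi(0)=0.
\end{cases}\tag{10}
$$

We now treat $\mu$ as an independent small complex parameter in (9)–(10), and define

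$$K_\varepsilon(\mu)=\int_0^{L/\varepsilon}\Big[\tfrac12\big(a\chi_1+\varepsilon^2rb\bar\theta\chi_2\big)\big(h_1^+h_2^-+h_1^-h_2^+\big)+r\chi_2h_2^+h_2^-+\varepsilon^2\bar\theta\chi_1h_1^+h_1^-\Big]ds.$$

The left side of (8) equals $-\varepsilon^3K_\varepsilon(\varepsilon^2\lambda)$.

Choose $\nu>0$ so that the principal square roots of $(\mu/2\pm i)/d_j$ have real part at least $2\nu$ for $|\mu|\le1$. Without its terms in $\varepsilon^2$ and $\varepsilon^4$, system (9) is triangular. Its two scalar Green functions are bounded by $Ce^{-2\nu|s-s'|}$, uniformly for small $\varepsilon$, and converge to those of the half-line. A Neumann series in the norm $\sup e^{\nu s}|h|$ then shows that $h^\pm$ is holomorphic in $\mu$ and bounded by $Ce^{-\nu s}$. It also shows that $h^\pm$ converges pointwise to the decaying solution for $\varepsilon=0$.

In (10), divide $\chi_2$ by a large constant, and then take $\mu$ and $\varepsilon$ small. The coefficient matrix of the resulting system has norm at most $\nu^2$. Hence $|\chi|\le Ce^{\nu s}$.

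By dominated convergence and Vitali's theorem, the holomorphic functions $K_\varepsilon$ converge uniformly near $\mu=0$ to

$$K_0=aI_1+rI_2,\qquad I_1=\frac12\int_0^\infty\chi_1(h_1^+h_2^-+h_1^-h_2^+)\,ds,\qquad I_2=\int_0^\infty\chi_2h_2^+h_2^-\,ds,$$

where $h^\pm$ and $\chi$ now correspond to $\varepsilon=0$.

Since $J$ is real, $K_\varepsilon(\bar\mu)=\overline{K_\varepsilon(\mu)}$. By (8), $K_\varepsilon$ vanishes at both $\varepsilon^2\lambda$ and $\varepsilon^2\bar\lambda$. These points are distinct by Lemma 9, and they tend to $0$. Therefore

$$K_0(0)=K_0'(0)=0.\tag{11}$$

*Step 3. $K_0$ has no double zero at the origin.* Set

$$j=J_{12}(L)=-a\bar y_1(L)\ne0,\qquad\beta=d^{-1/2},\qquad\kappa=\beta^2-1,$$

$$p_\pm=\sqrt{\mu/2\pm i},\qquad\Sigma=p_++p_-,\qquad\Pi=p_+p_-,\qquad\omega=\mu/\Pi .$$

Note that $p_+^2+p_-^2=\mu$. Assume first that $\beta\ne1$. Then

$$h_2^\pm=e^{-\beta p_\pm s},\qquad h_1^\pm=\frac{j}{\kappa p_\pm^2}\big(\beta e^{-p_\pm s}-e^{-\beta p_\pm s}\big),$$

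$$\int_0^\infty\chi_1e^{-ks}ds=\frac{k}{k^2-\mu},\qquad\int_0^\infty\chi_2e^{-ks}ds=\frac{-j\beta^2k}{(k^2-\mu)(k^2-\beta^2\mu)} .$$

Taking $k=\beta\Sigma$ and $k=p_++\beta p_-$, we find

$$I_2=\frac{-j\beta\Sigma}{2\Pi^2(2\beta^2+\kappa\omega)},$$

$$\int_0^\infty\chi_1h_1^+h_2^-\,ds=\frac{j\beta}{\kappa p_+^2}\Big[\frac{p_++\beta p_-}{p_-(2\beta p_++\kappa p_-)}-\frac{\Sigma}{\Pi(2\beta^2+\kappa\omega)}\Big].$$

Symmetrize the last expression in $p_\pm$, using $p_+^3+p_-^3=\Sigma\Pi(\omega-1)$. This gives

$$I_1=\frac{j\beta\Sigma}{2\kappa\Pi^2}\Big[\frac{(\beta-1)(\beta^2+1)+2\beta^2\omega}{(\beta^2+1)^2+2\beta\kappa\omega}-\frac{\omega}{2\beta^2+\kappa\omega}\Big]=-R(\omega)I_2,$$

where

$$R(\omega)=\frac{\frac{2\beta^2(\beta^2+1)}{\beta+1}+\beta(\beta+1)^2\omega+2\beta(\beta-1)\omega^2}{(\beta^2+1)^2+2\beta(\beta^2-1)\omega}.$$

Thus $K_0=I_2\,(r-aR(\omega))$. By continuity in $\beta$, this identity and the formula for $I_2$ also hold for $\beta=1$. At $\mu=0$ we have $I_2\ne0$, $d\omega/d\mu=1$ and

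$$R'(0)=\frac{\beta\,[\beta^2(\beta-1)^2+5\beta^2+2\beta+1]}{(\beta^2+1)^3}>0 .$$

So $K_0$ has at most a simple zero at $0$, contradicting (11). ∎

#### 4.3.3 Proof of Proposition 8

Let $m=\dim F$. Choose a subspace $\mathcal U\subset C_c^\infty(0,\infty)$ that $\Psi_1$ maps isomorphically onto $E_c$. If $m=0$, then $v=0$ is a regular zero of $\Psi(\cdot,0)$ on $\mathcal U$, and we are done. Assume that $m\ge1$.

*Step 1. For each nonzero $\ell\in F$, the form $q_\ell$ takes a negative value.* Suppose not. By (6), the function $s\mapsto q_{e^{-sA^*}\ell}(v,v)$ is nonnegative on $[0,\infty)$ for each $v\in\mathcal N$. By Lemma 9, it is a combination of terms $s^ke^{-\lambda s}$ with $\lambda$ nonreal.

A nonzero function of this kind changes sign. Indeed, its leading part at infinity is $s^ke^{-cs}$ times a nonzero trigonometric sum with mean zero. So all these functions vanish. Hence $q_{\ell'}=0$ for every $\ell'$ in the $A^*$-invariant subspace generated by $\ell$. The complexification of this subspace contains a lost mode, contradicting Lemma 10.

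*Step 2. Negative subspaces of dimension $m$.* By compactness of the unit sphere of $F$, there is a finite set $W\subset\mathcal N$ such that

$$\min_{v\in W}q_\ell(v,v)\le-|\ell|\qquad\text{for all }\ell\in F.$$

Let $s$ be large. Given $\ell\ne0$ and $1\le n\le m$, put $\ell^{(n)}=e^{-nsA^*}\ell$. Choose a minimizer $v^{(n)}\in W$ for $\ell^{(n)}$, and set

$$v_n=|\ell^{(n)}|^{-1/2}\,T_{ns}v^{(n)} .$$

By (6), $q_\ell(v_n,v_n)\le-1$. For $n<n'$, the integral defining $q_\ell(v_n,v_{n'})$ starts at $t=n's$, so that

$$|q_\ell(v_n,v_{n'})|\le Ce^{-\gamma s}\big(|\ell^{(n')}|/|\ell^{(n)}|\big)^{1/2}\le Ce^{-\gamma s}(1+s)^{m/2}.$$

Here $C$ is independent of $\ell$ and $s$. For $s$ large, the matrix $(q_\ell(v_n,v_{n'}))$ is therefore negative definite for every $\ell\neq0$.

*Step 3. Conclusion.* Let $\mathcal N_0$ be the span of the functions $T_{ns}v$ with $v\in W$ and $1\le n\le m$. By Lemma 6, the quadratic map $\mathcal N_0\to E/E_c$ induced by $\Psi_2$ has a regular zero. Hence so does

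$$\mathcal N_0\times\mathcal U\ni(v,\tilde v)\longmapsto\Psi_2(v,v)+\Psi_1\tilde v\in E .$$

This map is the limit in $C^1_{\rm loc}$ of $\varepsilon^{-2}\Psi(\varepsilon v+\varepsilon^2\tilde v,0)$ as $\varepsilon\to0$. Thus $\Psi(\cdot,0)$ has regular zeros in $\mathcal N_0\oplus\mathcal U$ arbitrarily close to $0$. ∎

### 4.4 Proof of Theorem 1

We need three lemmas.

**Lemma 11.** *Let $I\subset\mathcal P$ be an interval. If $y^0$ can be steered to $y^p$ for one $p\in I$, then it can be steered to $y^p$ for every $p\in I$.*

*Proof.* Fix $\bar p\in I$, and apply Proposition 8 at $y^{\bar p}$ with $\theta=\bar\theta=1$. The set $U=\{p\in I:\|y^p-y^{\bar p}\|_\infty<\delta\}$ is a neighbourhood of $\bar p$ in $I$. A trajectory converging to some $y^p$ with $p\in U$ enters the $\delta$-ball around $y^{\bar p}$ in finite time. From there it can be steered to any $y^{p'}$ with $p'\in U$. So the set of reachable values of $p$ is both open and closed in $I$. ∎

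**Lemma 12.** *An $M$-barrier $(\phi,\psi)$ satisfies $\max\phi>w_1^*$. A $0$-barrier satisfies $\min\phi<w_1^*$.*

*Proof.* For an $M$-barrier, the minimum of $\psi$ is attained in $[0,L)$, because $\psi(0)<1$. Evaluating the equations at the extrema gives

$$\max\phi+a\min\psi\le1\le b\max\phi+\min\psi .$$

Hence $\max\phi\ge w_1^*$. If equality holds, then $\min\psi=w_2^*$. At a maximum point of $\phi$ we have $\phi+a\psi\le1$, so $\psi$ attains its minimum there. The Cauchy data at that point are those of $w^*$. Thus $(\phi,\psi)\equiv w^*$, which is not a barrier.

For a $0$-barrier, exchange maxima with minima and reverse the inequalities. ∎

**Lemma 13.** *If there is no barrier, the control $u\equiv0$ steers every admissible datum to $(1,0)$.*

*Proof.* By Proposition 7, $\mathcal P=(0,1)$ and the pair $(\rho,\zeta)$ is defined. We first show that $y^p\preceq y(\cdot,T)$ for some $p$ and $T$. After a time shift, we may assume that $\min y_1^0>0$ and $y_2^0\le m_0\zeta$ for some $m_0>1$.

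The function $z=y_2-\zeta$ satisfies

$$\partial_tz-d\,\partial_{xx}z\le r(1-2\zeta)z,\qquad \partial_xz(0,t)=0,\qquad z(L,t)\le0 .$$

The principal eigenvalue of $d\partial_{xx}+r(1-2\zeta)$ with these boundary conditions is negative, because $\zeta$ is a positive strict supersolution. Hence $y_2\le\zeta+Ce^{-\nu t}$ for some $C,\nu>0$.

By (4), $\varepsilon(t)\rho$ is then a subsolution of the equation for $y_1$ if

$$\varepsilon'=-\varepsilon\,(\varepsilon\max\rho+aCe^{-\nu t}).$$

This gives $y_1\ge c/(1+t)$ for some $c>0$.

Now let $m(t)=m_0(1+t)^{-rbc/2}$. The function $m(t)\zeta$ is a supersolution of the equation for $y_2$ as long as

$$(1-m(t))\,\zeta\le\frac{bc}{2(1+t)} .$$

This holds until slightly after $m$ crosses $1$. So there is $T$ with $m(T)<1$ and $y_2(\cdot,T)\le m(T)\zeta$. Since $y^p\to(0,\zeta)$ in $C^1$, $y_2^p(L)>0$ and $\zeta'(L)<0$, we get $y^p\preceq y(\cdot,T)$ for small $p$.

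The state $y^p$ is a subsolution for $u\equiv0$. The solution issued from it increases to a steady state with $y_1>0$ and $y_2(L)=0$. This steady state is not a barrier, so it equals $(1,0)$. The conclusion follows by comparison. ∎

*Proof of Theorem 1.* Statement 3 implies statement 2, because $w^*$ is an interior state.

Suppose that there is a barrier $(\phi,\psi)$, and take it as initial datum. For an $M$-barrier, every control gives $y_1\ge\phi$ at all times. For a $0$-barrier, every control gives $y_1\le\phi$. By Lemma 12, this datum cannot be steered to $w^*$. So statement 2 implies statement 1.

Finally, suppose that there is no barrier. With the control $u\equiv w_2^*$, the solution issued from $(1,0)$ decreases to a steady state $\bar y\succeq w^*$, which is an interior state. By Lemma 13 and continuous dependence, any admissible datum can be brought arbitrarily close to $\bar y$: use $u=0$ and then $u=w_2^*$. Proposition 8 steers it to $\bar y$.

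Since $\mathcal P=(0,1)$, Lemma 11 gives statement 3. The construction uses Proposition 8 finitely many times, which yields the stated form of the control and the exponential rate. ∎

### 4.5 Proof of Theorem 2

It suffices to steer exactly to $w^*$ all data close to it in $L^\infty$. Let $J$ now be the Jacobian at $w^*$, and put $\kappa=\pi^2/L^2$.

*Step 1. Separation of the eigenvalues.* Since $J_{12}J_{21}>0$, the matrix $J-sD$ is symmetrized by a diagonal change of basis independent of $s$. Its eigenvalues $\lambda_\pm(s)$ are real and satisfy $\lambda_+-\lambda_-\ge2\sqrt{J_{12}J_{21}}$ and $\lambda_\pm'<0$.

For integers $k\ne l$, the product

$$\mathcal R_{kl}(\kappa)=\prod_{\sigma,\sigma'=\pm}\big(\lambda_\sigma(\kappa k^2)-\lambda_{\sigma'}(\kappa l^2)\big)$$

is the determinant of $(J-\kappa k^2D)\otimes I-I\otimes(J-\kappa l^2D)$. It is therefore a polynomial of degree at most $4$ in $\kappa$. Expanding at $\kappa=0$ shows that $\mathcal R_{kl}/\kappa^2$ is a polynomial of degree at most $2$, with value

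$$-(k^2-l^2)^2\,\lambda_+'(0)\lambda_-'(0)\,(\mu_+-\mu_-)^2$$

at $0$. This value is bounded away from zero, uniformly over $k,l\geq0$ with $k\neq l$. By factorization, the subset of a fixed bounded interval on which $|\mathcal R_{kl}|/\kappa^2\le\varepsilon$ has measure at most $C\sqrt\varepsilon$.

Take $\varepsilon=(k+l)^{-6}$, apply the Borel–Cantelli lemma, and discard the countably many zeros of the $\mathcal R_{kl}$. For almost every $L$ we obtain $|\mathcal R_{kl}|\ge c(k+l)^{-6}$ for all $k\ne l$. Each factor of $\mathcal R_{kl}$ is $O((k+l)^2)$. Hence, for all $N\geq1$,

$$\text{the numbers }\lambda_\pm(\kappa k^2),\ 0\le k\le N,\text{ are at mutual distance at least }cN^{-12}.\tag{12}$$

If $d=1$, then $\lambda_\pm(s)=\mu_\pm-s$, and (12) holds for all $L$ outside the set given in the theorem.

*Step 2. The linearized system.* Let $\eta=y-w^*$ and $\|\eta(0)\|_\infty\le\varepsilon$. We use the flux $h(t)=d\,\partial_x\eta_2(L,t)$ as the control, and read off $u$ at the end. For the linearized system, the coefficients $\eta^k=\int_0^L\eta\cos(k\pi x/L)\,dx$ satisfy

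$$\dot\eta^k=(J-\kappa k^2D)\eta^k+(-1)^kh\,\mathbf e .$$

For $k\le N$, a unit left eigenvector of $J-\kappa k^2D$ has second component of modulus at least $cN^{-2}$, since $J_{12}\ne0$. Cancelling $\eta^0,\dots,\eta^N$ thus amounts to prescribing $2N+2$ moments $\int e^{-\lambda t}h\,dt$, each of size $O(N^2\varepsilon)$.

Take $h$ constant on each of $2N+2$ consecutive intervals of length $N^{-2}$. The moment equations become a Vandermonde system with nodes $e^{-\lambda/N^2}$. These nodes are bounded, and they are $cN^{-14}$-separated by (12). Lagrange's formula gives $\|h\|_\infty\le e^{CN\log N}\varepsilon$.

Then set $h=0$ for a time $N^{-1/2}$. A bounded flux produces a bounded solution, so $\|\eta\|_\infty\le e^{CN\log N}\varepsilon$ throughout. During the second phase only the modes $k>N$ are present, and they decay like $e^{-ck^2t}$. For large $N$, the final norm is at most $e^{-cN^{3/2}}\varepsilon$.

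*Step 3. Iteration.* Use the same flux in the nonlinear system, with $N=\lceil|\log\varepsilon|^{3/4}\rceil$. Then $N\log N=o(|\log\varepsilon|)$ and $|\log\varepsilon|=o(N^{3/2})$. By Duhamel's formula, the nonlinear and linear solutions differ by at most $e^{CN\log N}\varepsilon^2$.

So, for small $\varepsilon$, we pass from $\|\eta\|_\infty\le\varepsilon$ to $\|\eta\|_\infty\le\varepsilon^{3/2}$ in time at most $C|\log\varepsilon|^{-3/8}$, with $\|\eta\|_\infty\le\varepsilon^{1/2}$ on the way. When this step is repeated, the durations are bounded by a convergent geometric series. Hence $\eta$ reaches $0$ in finite time. The trace $u=w_2^*+\eta_2(L,\cdot)$ stays in $(0,1)$, and it is the required control. ∎

### 4.6 Properties of the barriers when $d=r=1$

**Lemma 14.** *Let $d=r=1$ and $M>(2+\sqrt{b/a})^2$. Every $M$-barrier $(\phi,\psi)$ satisfies $\phi(0)>w_1^*$. If $a=b$, there is no $M$-barrier.*

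*Proof.* Extend the barrier evenly to $[-L,L]$. Let $x_1>0$ be the point where $\psi=1$, as in Lemma 5. The function $\alpha=-\phi'/\phi$ vanishes at $0$ and $L$, and satisfies

$$\alpha'=\alpha^2-(\phi+a\psi-1).$$

*Step 1. We have $\max|\alpha|>\sqrt a$.* Multiply $\psi''\le\psi(\psi+b-1)$ by $\psi'$ and integrate from the last critical point of $\psi$. This gives $\psi'^2\le b\psi^3$ on $[x_1,L]$.

If $|\alpha|\le\sqrt a$ everywhere, then $-\alpha'\ge a\psi/2$ wherever $\psi\ge4$. Integrating up to $L$, we get

$$\sqrt a\ge\frac{a}{2\sqrt b}\int_4^M\psi^{-1/2}\,d\psi=\frac a{\sqrt b}(\sqrt M-2),$$

contrary to the assumption on $M$.

Let $x_2$ be the first point of $(0,L)$ at which $|\alpha|$ is maximal. There $\phi+a\psi-1=\alpha^2>a$, so $\psi(x_2)>1$. By Lemma 5, $x_2>x_1$ and $\alpha(x_2)>\sqrt a$. Moreover,

$$|\alpha(x)|<\alpha(x_2)\quad\text{and}\quad\psi(x)<\psi(x_2)\qquad\text{for }|x|<x_2.\tag{13}$$

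*Step 2. $\phi$ is decreasing.* Suppose that $\phi'(x_0)=0$ with $0<x_0<x_2$. Put $\hat x=2x_0-x_2$, so that $|\hat x|<x_2$. The solutions $(\phi,\psi)(x)$ and $(\phi,\psi)(2x_0-x)$ agree at $x_0$. Compare them on $[x_0,x_2]$ by (3) and Lemma 4.

- If $\psi'(x_0)\ge0$, then $\phi(x)/\phi(2x_0-x)$ is nondecreasing, so $\alpha(x_2)\le-\alpha(\hat x)$.
- If $\psi'(x_0)\le0$, then $\psi(x_2)\le\psi(\hat x)$.

Both contradict (13). Together with Lemma 5, this gives $\phi'<0$ on $(0,L)$. By Lemma 12, $\phi(0)>w_1^*$.

*Step 3. The case $a=b$.* Since $\phi(0)+a\psi(0)\le1$, we have $\psi(0)<w_2^*=w_1^*<\phi(0)$. So $\phi(x_0)=\psi(x_0)$ for some $x_0\in(0,x_1]$. Again put $\hat x=2x_0-x_2$, which now lies in $(-x_2,x_1)$.

Compare $(\phi,\psi)(x)$ with the solution $(\psi,\phi)(2x_0-x)$. They agree at $x_0$, where their derivatives differ by $(\phi'+\psi')(x_0)$ in both components. If this number is nonpositive, then $\psi(x_2)\le\phi(\hat x)\le1$, which is false. Otherwise $\phi(x)/\psi(2x_0-x)$ is nondecreasing, so that

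$$(\psi'/\psi)(\hat x)\ge\alpha(x_2)>\sqrt a .$$

But $\psi'/\psi\le0$ on $[-L,-x_1]$, and $(\psi'/\psi)'\le a-(\psi'/\psi)^2$ on $[-x_1,x_1]$. Hence $\psi'/\psi\le\sqrt a$ on $[-L,x_1]$, a contradiction. ∎

**Lemma 15.** *Let $d=r=1$, $1<a\le2$ and $b\ge a$. Then there is no $0$-barrier. If $a=b=2$, there is no barrier for any $M\geq1$.*

*Proof.* Assume first that $b=a$, and let $y$ be a barrier. Put

$$z=1-y_1-y_2,\qquad q=y_1y_2,\qquad\Lambda=y_1'y_2'+qz .$$

The equations read $y_i''=-y_iz+(a-1)q$. They imply

$$z''=z(1-z)-2(a-1)q,\qquad\Lambda'=(2-a)\,qz'.\tag{14}$$

If $z(0)\le0$, then $z\le0$ throughout and $y_1''>0$ on $[0,L)$, contradicting (2). So $z(0)>0$. Since $\Lambda=qz$ at both endpoints,

$$\Lambda(0)>0\ge\Lambda(L).\tag{15}$$

For $a=2$, the function $\Lambda$ is constant. This excludes both kinds of barrier.

Now let $a<2$, and let $y$ be a $0$-barrier. Put $k=2(a-1)/(2-a)$ and $\mathcal E=\frac12z'^2-\frac12z^2+\frac13z^3$. By (14), $\mathcal E'=-2(a-1)qz'$, and $\mathcal H=\mathcal E+k\Lambda$ is constant.

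*Step 1. $\mathcal H<0$.* We have $z'(L)=-y_2'(L)>0$. At the last zero $x_0$ of $z'$ we have $z''\ge0$. Hence $0<z(x_0)<1$ and $\mathcal E(x_0)<0$. Since $\mathcal E$ decreases on $[x_0,L]$ and $\Lambda(L)=0$, we get $\mathcal H=\mathcal E(L)<0$.

*Step 2. $z$ is increasing.* Let $X=z-kq\leq z$. Evaluating $\mathcal H<0$ at $0$ gives $kq(0)<z(0)/2$. Thus $X(0)>0$, and also $X'(0)=0$. From (14) and

$$q''=2\Lambda-4qz+(a-1)q(1-z),$$

we obtain

$$X''=z'^2-2\mathcal H+\tfrac23z^3+\big[(a+1)z^2+(1-(a+3)z)X\big].$$

The bracket is affine in $X$. It equals $(a+1)z^2$ at $X=0$ and $z(1-2z)$ at $X=z$. Let $z_0=\frac{a-1}{a+1}<\frac13$.

- Where $X>0$ and $z\le z_0$, we have $X''>0$ and
$$z''=z(1-z)-(2-a)kq>z\big(\tfrac2{a+1}-(2-a)\big)>0 .$$
- Where $z>z_0$, the bound $q\le(1-z)^2/4$ gives $z''>0$.

So $X$ stays positive, and $z$ is convex and increasing, until $z$ exceeds $z_0$, if it ever does. From then on $z$ remains convex and increasing. By (14), $\Lambda$ is increasing, which contradicts (15).

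*Step 3. The case $b>a$.* The system with $b=a$ and $M=10$ has no barrier, by the above and Lemma 14. By Lemma 13, the control $u\equiv0$ steers all its admissible data to $(1,0)$. A $0$-barrier for some $b>a$ would be a stationary supersolution of that system with $u\equiv0$, and would prevent this convergence. ∎

### 4.7 Proof of Theorem 3

Statement 2 is part of Lemma 15. For the other two, we use standard facts on the logistic equation with no flux at $0$ and a Dirichlet condition at $L$ (Cantrell and Cosner 2003):

- For a positive constant boundary value, there is a unique positive steady state. It attracts all data in $[0,M]$, uniformly with respect to the data.
- For $L>\pi/2$ and small $\delta\ge0$, the problem $\Theta''+\Theta(1-\delta-\Theta)=0$, $\Theta'(0)=\Theta(L)=0$, has a unique positive solution $\Theta_\delta$. It depends continuously on $\delta$, and $\Theta_0(0)\to1$ as $L\to\infty$.

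We also need an identity. Let $\zeta$ be a decreasing solution of $\zeta''+\zeta(1-\zeta)=0$. Let $\rho''+(1-a\zeta)\rho=\lambda\rho$, with $\rho'(0)=\rho'(L)=0$. Differentiating the equation for $\zeta$ and testing it against $\rho$ gives

$$\big[\zeta(1-\zeta)\rho\big]_0^L=\int_0^L\big((2-a)\zeta-\lambda\big)\,|\zeta'|\,\rho\,dx.\tag{16}$$

**Statement 1, necessity.** With $u\equiv M$, the solution issued from $w^*$ decreases to a steady state. By Lemma 12 its first component is zero, and therefore its second component is at least $1$. By comparison, $u\equiv M$ drives $y_1$ to $0$ for every datum $\preceq w^*$.

By continuous dependence, data close to $w^*$ become $\preceq w^*$ in finite time under this control. So, if $y^0$ can be steered to $w^*$, some control drives $y_1$ to $0$. By comparison, $u\equiv M$ does so too.

**Statement 1, sufficiency.** By Lemmas 14 and 15, no barrier has $y_1(0)\le w_1^*$. Proposition 7 gives $(0,w_1^*]\subset\mathcal P$ and provides $(\rho,\zeta)$. Identity (16) with $\lambda=0$ and $a\le2$ shows that $\zeta(L)>0$. Thus Proposition 8 applies to $(\rho,\zeta)$ with $\bar\theta=0$. Let $\delta$ be the resulting radius.

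Suppose that $u\equiv M$ drives $y_1$ to $0$, and fix $\tau,\varepsilon>0$. Choose $T_1$ so that all logistic solutions with data in $[0,M]$ and boundary value $\zeta(L)$ are within $\varepsilon$ of $\zeta$ after time $T_1$. Use $u=M$ until a time $T_0$, and then $u=\zeta(L)$ until $T=T_0+T_1+\tau$.

During the second phase $y_1\le e^{T_1+\tau}\|y_1(\cdot,T_0)\|_\infty$. Hence, for large $T_0$,

$$y_1\le\varepsilon\quad\text{and}\quad|y_2-\zeta|\le2\varepsilon\qquad\text{on }[0,L]\times[T-\tau,T].$$

Let $\mathcal A=\partial_{xx}+1-a\zeta$, with Neumann conditions. By comparison, the ratio of $y_1(\cdot,T)$ to $e^{\tau\mathcal A}y_1(\cdot,T-\tau)$ lies between $e^{-(2a+1)\varepsilon\tau}$ and $e^{(2a+1)\varepsilon\tau}$. As $\tau\to\infty$, the kernel of $e^{\tau\mathcal A}$ converges uniformly to $\rho(x)\rho(x')/\|\rho\|_{L^2}^2$.

Take $\tau$ large, then $\varepsilon$ small, and put $p=y_1(0,T)\le\varepsilon$. Both $(y_1/p,y_2)(\cdot,T)$ and $(y_1^p/p,y_2^p)$ are then within $\delta$ of $(\rho,\zeta)$. Proposition 8 with $\theta=p$ steers the solution to $y^p$, and Lemma 11 steers it to $w^*$.

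If $b=a$, there is no barrier by Lemmas 14 and 15, and Theorem 1 applies.

**Statement 3.** Take $L$ so large that $\Theta_0(0)>2/a$. Let $\lambda_\delta$ and $\rho_\delta>0$ be the principal Neumann eigenvalue and eigenfunction of $\partial_{xx}+1-a\Theta_\delta$. The ratio $\rho_0''/\rho_0$ is decreasing and $\rho_0'(0)=\rho_0'(L)=0$, so $\rho_0$ is nondecreasing. By (16),

$$\lambda_0\int_0^L|\Theta_0'|\rho_0\,dx\le\rho_0(0)\,\Theta_0(0)\Big(1-\frac a2\Theta_0(0)\Big)<0 .$$

Hence $\lambda_\delta<0$ for some small $\delta>0$. If $b\varepsilon\max\rho_\delta\le\delta$, the pair $(\varepsilon e^{\lambda_\delta t}\rho_\delta,\Theta_\delta)$ is a supersolution for every nonnegative control. So $y_1\to0$ for all data $y^0\preceq(\varepsilon\rho_\delta,\Theta_\delta)$, whatever the control. ∎

## 5 Conclusions and perspectives

**Discussion of the results.** On an interval, global controllability to coexistence by one scalar control is decided by two stationary problems, those with $u=0$ and $u=M$. The strategy first lets the uncontrolled species take over the habitat. It then reintroduces the other species and follows the curve of interior states to the target.

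In the setting of Theorem 3, statement 1, coexistence can be reached exactly from those data from which the first species can be eradicated. For $a>2$ this fails in long habitats: a small population of the first species dies out even if its competitor is removed completely at the controlled endpoint.

**Perspectives.** Theorem 2 leaves open the exceptional lengths and finite-time controllability to nonconstant states. At a resonant length the linearized system loses a stable real mode, so the rotation argument of Section 4.3 does not apply.

Our proofs give no useful estimate of the control time as $L$ grows. We have also not determined the smallest $M$ for which statement 1 of Theorem 3 holds.

Finally, the order structure of Lemma 4 needs a single space variable. It is an open question whether barriers remain the only obstruction on general domains in higher dimension when only one species is controlled.
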